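\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{Contiguous Allocation on a Path with Unequal Entitlements:\\
The Approximability of Nash Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider indivisible items on a path and $n$ agents with entitlements $w_1,\dots,w_n$ that sum to one. Each agent must receive a contiguous block, and the goal is to maximize the weighted Nash welfare. Without contiguity, this problem has a constant-factor approximation for additive valuations, whatever the entitlements are. We show that with contiguity its approximability is governed by the divergence $D=\sum_i w_i\ln(nw_i)$ of the entitlements from equality, and we determine the exponent.

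For monotone subadditive valuations, we give a randomized polynomial-time algorithm with ratio $O((1+D)^{5/2}\ee^{D/2})$. Conversely, for every $\varepsilon>0$ there is a constant $C$ such that the ratio $\ee^{(1/2-\varepsilon)D}/C$ is NP-hard to achieve whenever it is at least one. The hardness holds for binary additive valuations and for every fixed distribution of entitlements, as the population grows. In terms of $n$ alone, the ratio $O(\sqrt n\log^{5/2}n)$ is achievable and $n^{1/2-\varepsilon}$ is NP-hard. For equal entitlements, we obtain a deterministic $3$-approximation for items. For connected division of a cake with piecewise-constant densities and equal entitlements, we improve the ratio from $3+o(1)$ to $2$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that several research groups share a telescope. Each group needs one uninterrupted observing run and has its own view of which nights are useful. The groups have also paid different shares of the running costs. How should the calendar be divided?

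Kawase, Roy, and Sanpui~\cite{KRS24} studied the computation of fair and efficient allocations in this model, where items lie on a path and every bundle must be contiguous. They treated efficiency through utilitarian welfare and fairness through egalitarian welfare and related criteria. The standard objective that combines the two aims is the \emph{Nash welfare}, the geometric mean of the utilities. Unequal shares, or \emph{entitlements}, enter it as the weights of the mean.

Each of the two features of our scenario can be handled on its own. With equal entitlements, a cake can be divided into connected pieces whose Nash welfare is within a factor $3+o(1)$ of the optimum~\cite{ABKR19}. Without contiguity, Brown et al.~\cite{BLPS24} obtained the ratio $O(\ee^{2D})$ for additive valuations, where $D$ is the Kullback--Leibler divergence of the entitlements from the uniform distribution. Feng and Li~\cite{FL24} then removed the dependence on $D$.

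This paper asks what happens when both features are present. It turns out that the dependence on $D$ cannot be removed, and that its correct form is $\ee^{D/2}$ up to lower-order terms in the exponent.

\subsection{Our results}\label{sec:results}
We call the problem of maximizing the weighted Nash welfare over contiguous allocations \emph{N-max}. Our algorithms for items accept monotone subadditive valuations. Our hardness results need only binary additive ones.

In Section~\ref{sec:equal}, we round the natural linear program and obtain a deterministic $3\ee^D$-approximation. For equal entitlements this is a $3$-approximation, and we know of no earlier constant-factor algorithm for indivisible items on a path. For a cake with piecewise-constant densities, the ratio becomes $2\ee^D$.

Section~\ref{sec:unequal} contains the main result, a randomized $O((1+D)^{5/2}\ee^{D/2})$-approximation. We also prove that the exponent $1/2$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound applies to the replicas of every fixed entitlement vector. Thus $D$ describes the difficulty of each distribution of entitlements, and not only of the worst one. Table~\ref{tbl:summary} collects the bounds.

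The square root has the following origin. Suppose that $k$ agents hold nearly all of the entitlement. Each of the others must still receive something, and each can obstruct a long block. If the $k$ agents accept random $1/c$ fractions of their blocks, about $n/c$ agents are displaced. We design a relaxation that prescribes where the displaced agents go. A displacement then fails only when \emph{two} independent choices interfere, which happens about $n/c^2$ times. Hence $c\approx\sqrt{n/k}\approx\ee^{D/2}$ suffices. Our reduction shows that $c^2$ agents can indeed make every fraction of one block conflict with every fraction of another.

\begin{table}[htb]
\caption{Approximation ratios for weighted Nash welfare. Cakes have piecewise-constant densities. The constant $C$ depends only on $\varepsilon$. The ratios marked $\dagger$ use randomization.}\label{tbl:summary}
\centering\small
\begin{tabular}{l|lll}
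\toprule
entitlements & contiguous: algorithm & contiguous: hardness & unconstrained, additive\\\midrule
equal, items & $\mathbf{3}$ (Theorem~\ref{thm:three}) & & $\ee^{1/\ee}+\varepsilon$~\cite{BKV18}\\
equal, cake & $\mathbf{2}$ (Theorem~\ref{thm:cake}) & APX-hard~\cite{ABKR19} & \\
divergence $D$ & $O((1+D)^{5/2}\ee^{D/2})^\dagger$ (Theorem~\ref{thm:main}) & $\ee^{(1/2-\varepsilon)D}/C$ (Theorem~\ref{thm:hard}) & $\ee^{1/\ee}+\varepsilon$~\cite{FL24}\\
arbitrary & $O(\sqrt n\log^{5/2}n)^\dagger$ (Corollary~\ref{cor:n}) & $n^{1/2-\varepsilon}$ (Corollary~\ref{cor:n}) & $\ee^{1/\ee}+\varepsilon$~\cite{FL24}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}\label{sec:related}
Aumann et al.~\cite{ADH13} studied the maximization of utilitarian and egalitarian welfare with connected pieces. The work closest to ours is that of Arunachaleswaran et al.~\cite{ABKR19}, which concerns cakes and equal entitlements. Besides the ratio $3+o(1)$, they proved APX-hardness and showed that a connected envy-free division approximates the Nash welfare within a factor $2$. That fact does not give an efficient algorithm, since finding an almost envy-free connected division is PPAD-complete~\cite{KRS26}. Segal-Halevi~\cite{SH19} showed that, with unequal entitlements, a connected proportional division need not exist. For indivisible items, Bouveret et al.~\cite{BCEIP17} introduced connected fair division on graphs. Utilitarian and egalitarian welfare in that model are studied in~\cite{KRS24,BDDHS26}. Without contiguity, constant ratios for additive valuations and equal entitlements are due to Cole and Gkatzelis~\cite{CG15} and Barman et al.~\cite{BKV18}.

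We use several known tools. The configuration program with a logarithmic objective is that of Feng and Li~\cite{FL24}. Forming groups of unit mass and rounding by a matching goes back to Shmoys and Tardos~\cite{ST93}. Flows that reroute displaced agents appear in the max-min allocation algorithm of Chakrabarty et al.~\cite{CCK09}. An et al.~\cite{ASS17} imposed flow constraints relative to every partial assignment for capacitated facility location. Like them, we separate only the constraints that the rounding needs, a method of Carr et al.~\cite{CFLP00}. Our reduction uses the conflict graph of Feige et al.~\cite{FGLSS96} and divider agents as in~\cite{ADH13,KRS24}.

\section{Preliminaries}\label{sec:prelim}
Let $N=\{1,\dots,n\}$ be the agents and let $M$ be a set of items arranged on a path. A \emph{block} is a set of consecutive items. Agent $i$ has a rational entitlement $w_i>0$, where $\sum_iw_i=1$. She also has a valuation $v_i\colon2^M\to\mathbb Z_+$ with $v_i(\emptyset)=0$ that is monotone and subadditive. The latter means that $v_i(X\cup Y)\le v_i(X)+v_i(Y)$. Our algorithms read only the values of blocks.

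A \emph{contiguous allocation} $\bA=(A_1,\dots,A_n)$ partitions $M$ into possibly empty blocks. Any choice of disjoint blocks extends to such an allocation without lowering a utility, so we allow items to be left over. Define
\[
\NW(\bA)=\prod_{i\in N}v_i(A_i)^{w_i},\qquad
\OPT=\max_{\bA}\ln\NW(\bA),\qquad
D=D(w)=\sum_{i\in N}w_i\ln(nw_i).
\]
We have $0\le D\le\ln n$, and $D=0$ for equal entitlements. A \emph{$\rho$-approximation} for N-max is a contiguous allocation with $\ln\NW(\bA)\ge\OPT-\ln\rho$. If no matching gives every agent an item of positive value, then every allocation has Nash welfare zero. We exclude this case. Logarithms are evaluated numerically, and our bounds leave enough slack for the error.

The order of the agents on the path is not prescribed. If it were, the dynamic program in~\cite[Section~3.1]{KRS24}, applied to the functions $w_i\ln v_i$, would solve N-max.

Subadditivity is used as follows. For a block $I$ and $g\in I$, let $p_{i,I}(g)\ge0$ be the increase in $v_i$ when $g$ is added to the items of $I$ on its left. Set $p_{i,I}(g)=0$ outside $I$, and extend $p_{i,I}$ additively to sets. By telescoping and subadditivity,
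\begin{equation}\label{eq:p}
p_{i,I}(I)=v_i(I)\qquad\text{and}\qquad p_{i,I}(B)\le v_i(B)\quad\text{for every block }B.
\end{equation}

A \emph{bid} $e$ consists of an agent $i(e)$, a block $I_e$, a number $\tau_e>0$, and a probability distribution $\mu_e$ on $I_e$ such that
\begin{equation}\label{eq:bid}
v_{i(e)}(B)\ge\tau_e\,\mu_e(B)\quad\text{for every block }B.
\end{equation}
Fix a set of bids. For a nonnegative vector $a$ indexed by bids, the \emph{load} of item $g$ is $a[g]=\sum_{e:g\in I_e}a_e$. Such a vector $x$ is \emph{feasible} if the entries of each agent sum to $1$ and all loads are at most $1$.

An \emph{atom} is a pair $(e,g)$ with $\mu_e(g)>0$. It belongs to agent $i(e)$. For a vector $z$ indexed by atoms, put $z(g)=\sum_ez(e,g)$ and $z(B)=\sum_{g\in B}z(g)$. We call $z\ge0$ an \emph{assignment} if the entries of each agent sum to $1$ and $z(g)\le1$ for all $g$. Its value is
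\[
\val(z)=\sum_{(e,g)}w_{i(e)}\,z(e,g)\ln\tau_e .
\]
We write $a\mu$ for the vector with entries $a_e\mu_e(g)$. If $x$ is feasible, then $x\mu$ is an assignment. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm.

We use the integrality of bipartite matchings in the following form. A fractional matching that covers one side of a bipartite multigraph can be written, in polynomial time, as a convex combination of polynomially many matchings that cover that side.

\section{Equal Entitlement Setting}\label{sec:equal}
This section gives constant ratios for equal entitlements. We state the bounds for general $w$, because Section~\ref{sec:unequal} needs them in that form.

\subsection{Rounding by cutting and matching}
A \emph{cut} is a position between two consecutive items. The load of a cut under $a$ is the sum of $a_e$ over the bids whose blocks contain both items. It is at most the load of either item.

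\begin{lemma}\label{lem:match}
Let $z$ be an assignment with $z\le a\mu$. Suppose that a set of cuts divides $M$ into parts $B$ with $z(B)\le1$. Then one can sample in polynomial time an atom $(e_i,g_i)$ for each agent $i$, distributed according to her entries of $z$, such that the items $g_i$ lie in distinct parts $B_i$. The numbers $R_i=1/\mu_{e_i}(B_i)$ satisfy $v_i(B_i)\ge\tau_{e_i}/R_i$ and
\[
\Ex\sum_{i}R_i\le\|a\|+(\text{total load of the cuts under }a).
\]
\end{lemma}
\begin{proof}
Regard the atom $(e,g)$ as an edge between $i(e)$ and the part $B(g)$ containing $g$. Then $z$ is a fractional matching that covers $N$, and we sample from its decomposition. The bound on $v_i(B_i)$ is~\eqref{eq:bid}. Moreover,
\[
\Ex\sum_iR_i=\sum_{(e,g)}\frac{z(e,g)}{\mu_e(B(g))}
\le\sum_ea_e\cdot\bigl|\{\text{parts }B:\mu_e(B)>0\}\bigr|.
\]
The number of parts that meet $I_e$ is one more than the number of cuts inside $I_e$.
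\end{proof}

By concavity of the logarithm, $\sum_iw_i\ln R_i=D+\sum_iw_i\ln\frac{R_i}{nw_i}\le D+\ln\bigl(\frac1n\sum_iR_i\bigr)$. Hence the blocks $B_i$ satisfy
\begin{equation}\label{eq:jensen}
\Ex\ln\NW(B_1,\dots,B_n)\ge\val(z)-D-\ln\Bigl(\frac1n\,\Ex\sum_iR_i\Bigr).
\end{equation}
To choose the cuts, lay out the items in order on $[0,n)$, giving item $g$ a half-open interval $J_z(g)$ of length $z(g)$.

\begin{lemma}\label{lem:basic}
Let $x$ be feasible and let $z\le\gamma\,x\mu$ be an assignment. Then one can list in polynomial time a set of contiguous allocations, one of which satisfies $\ln\NW\ge\val(z)-D-\ln(\gamma(3-2/n))$. In particular, $\val(z)\le\OPT+D+\ln(3\gamma)$.
\end{lemma}
\begin{proof}
Cut on both sides of every item $g$ for which $J_z(g)$ contains one of $1,\dots,n-1$. Every part has $z$-mass at most $1$. There are at most $2n-2$ cuts, each of load at most $\gamma$ under $a=\gamma x$. Lemma~\ref{lem:match} gives $\Ex\sum_iR_i\le\gamma(3n-2)$. By~\eqref{eq:jensen}, one of the matchings in the decomposition has the required welfare.
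\end{proof}

\subsection{Approximation for N-max}
For each agent $i$ and block $I$ with $v_i(I)>0$, create a bid with $\tau_e=v_i(I)$ and $\mu_e=p_{i,I}/v_i(I)$. Condition~\eqref{eq:bid} follows from~\eqref{eq:p}. Maximizing $\val(x\mu)$ over feasible $x$ is a linear program of polynomial size, and its value is at least $\OPT$. Applying Lemma~\ref{lem:basic} to $z=x\mu$ gives the following theorem.

\begin{theorem}\label{thm:three}
For monotone subadditive valuations, N-max admits a deterministic polynomial-time $3\ee^D$-approximation algorithm. For equal entitlements, the ratio is $3$.
\end{theorem}

\subsection{Approximation for cakes}\label{sec:cake}
In the cake version, the resource is $[0,1]$, bundles are intervals, and each agent has an explicitly given piecewise-constant density. Divide the cake into pieces on which all densities are constant, and divide each piece into $K=4n^2$ equal items.

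This discretization loses at most a factor $1-1/(4n)$. Indeed, take any connected division. An agent who holds a fraction $f>0$ of a piece can be given $\lceil f(K-n)\rceil$ of its items, since these numbers sum to at most $K$. Keep the order of the agents within each piece, and give the surplus items to the last of them. All bundles remain contiguous.

Now solve the linear program above for these items. The items of a cake can be split further, with $v_i$ and $\mu_e$ split in proportion and all loads unchanged. Thus $n-1$ cuts produce $n$ parts of mass exactly $1$, and Lemma~\ref{lem:match} gives $\Ex\sum_iR_i\le2n-1$. Since $(2-1/n)/(1-1/(4n))<2$, inequality~\eqref{eq:jensen} yields the next theorem.

\begin{theorem}\label{thm:cake}
For a cake with piecewise-constant densities, N-max admits a deterministic polynomial-time $2\ee^D$-approximation algorithm. For equal entitlements, the ratio is $2$.
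\end{theorem}

\section{Unequal Entitlement Setting}\label{sec:unequal}
We first observe that the linear program of Section~\ref{sec:equal} cannot give an exponent below $1$.

\begin{example}
Agent $1$ has entitlement $1-1/n$, and the other agents share the rest equally. Valuations are binary additive. Agent $1$ values $n$ items. Each of the $n-1$ gaps between these items contains $n$ items that are valued by one of the other agents, a different agent for each gap. If the Nash welfare is positive, agent $1$ holds no entire gap, so her utility is $1$. Hence $\OPT\le(\ln n)/n$. The linear program can give her the whole path to the extent $1-1/n$ and one of her items to the extent $1/n$, while every other agent takes each of her items to the extent $1/n$. The gap is $n^{1-o(1)}=\ee^{(1-o(1))D}$.
\end{example}

\subsection{A stronger relaxation}
Number the agents so that $w_1\ge\dots\ge w_n$, and define
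\begin{gather*}
t_i=\max\{1,nw_i\},\qquad L_i=1+\lceil\log_2t_i\rceil,\qquad \Lambda=\sum_iw_iL_i,\\
c_i=\bigl\lceil2\Lambda L_i^{3/2}t_i^{1/2}\bigr\rceil,\qquad
\sigma=\frac1{2\Lambda},\qquad h_i=2w_iL_i,\qquad \Gamma=\sum_iw_i\ln(8c_i).
\end{gather*}
Agent $i$ will aim for about a $1/c_i$ fraction of a block, and $h_i$ will bound the cost of her failing to get it. Note that $h_1\ge\dots\ge h_n$ and $c_i\ge2$. From $D\le\sum_iw_i\ln t_i\le D+1$ we get $\max\{1,D\}\le\Lambda=O(1+D)$. Since $w_i/t_i\le1/n$, we have
\begin{equation}\label{eq:param}
\frac{L_i}{c_i}\le\sigma\le\frac12,\qquad \sigma\sum_ih_i=1,\qquad h_i\Bigl(\frac{L_i}{c_i}\Bigr)^2\le\frac1{2n}.
\end{equation}
Also $8c_i\le32\Lambda L_i^{3/2}t_i^{1/2}$ and $\sum_iw_i\ln L_i\le\ln\Lambda$, so
\begin{equation}\label{eq:Gamma}
\Gamma\le\tfrac12D+\tfrac52\ln\Lambda+4\le\tfrac92\Lambda.
\end{equation}

\paragraph{Bids and segments.}
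From now on, agent $i$ has the following two kinds of bids.
\begin{itemize}
\item For each item $g$ with $v_i(\{g\})>0$, there is a \emph{short} bid with $I_e=\{g\}$. The number $\tau_e$ is $v_i(\{g\})$ rounded down to an integer power of $2$.
\item For each block $I$ with $p_{i,I}(g)<v_i(I)/(2c_i)$ for all $g\in I$, there is a \emph{long} bid with $I_e=I$. Remove from $I$, $c_i-1$ times in succession, a shortest prefix of $p_{i,I}$-weight at least $v_i(I)/(2c_i)$. Each such prefix weighs less than $v_i(I)/c_i$. This divides $I$ into $c_i$ \emph{segments}, each of weight at least $v_i(I)/(2c_i)$. The number $\tau_e$ is $v_i(I)/(2c_i)$ rounded down to an integer power of $2$. The distribution $\mu_e$ gives each segment mass $1/c_i$, spread in proportion to $p_{i,I}$.
\end{itemize}
By~\eqref{eq:p}, these bids satisfy~\eqref{eq:bid}, and $v_i(S)\ge\tau_e$ for every segment $S$ of a long bid $e$. Segments of different bids are regarded as different objects. If $S$ is a segment of $e$, we write $x_S=x_e$ and $c_S=c_{i(e)}$.

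Every block $A_i$ of an optimal allocation either defines a long bid or contains an item of value at least $v_i(A_i)/(2c_i)$. Therefore, there is a feasible $0$--$1$ vector $x^*$ with
\begin{equation}\label{eq:xstar}
\val(x^*\mu)\ge\OPT-\sum_iw_i\ln(4c_i)=\OPT-\Gamma+\ln2.
\end{equation}

\paragraph{Evacuation plans.}
Let $x$ be feasible and let $y$ be any assignment. An \emph{evacuation plan} for $(x,y)$ specifies, for every segment $S$ with $x_S>0$, a vector $r_S\ge0$ on atoms and a vector $\varphi_S\ge0$ on bids. They describe what is removed and what is added in order to vacate $S$. Put
\[
y_S=y-r_S+\varphi_S\mu,\qquad d_S(g)=\max\{0,\,y_S(g)-y(g)\}.
\]
We require the following conditions.
\begin{itemize}
\item[(P1)] $r_S\le y$, the vector $y_S$ is an assignment, and $\varphi_S[g]\le1$ for all $g$.
\item[(P2)] $y_S(S)\le1/c_S$, and $y_S(g)\ge y(g)$ for all $g\notin S$.
\item[(P3)] $\sum_Sx_Sr_S\le y$, \ $\sum_Sx_S\varphi_S\le x$, \ and $\sum_Sx_Sd_S(g)\le1-y(g)$ for all $g$.
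\end{itemize}
Since $\|d_S\|\le\|\varphi_S\|=\|r_S\|$, condition (P3) implies
\begin{equation}\label{eq:total}
\sum_Sx_S\|d_S\|\le\sum_Sx_S\|r_S\|\le n.
\end{equation}

\begin{lemma}\label{lem:valid}
For every assignment $y$, the pair $(x^*,y)$ has an evacuation plan.
\end{lemma}
\begin{proof}
Let $e_j^*$ be the bid of agent $j$ in $x^*$ and let $y^*=x^*\mu$. For each item, put $\omega(g)=\max\{y(g),y^*(g)\}$ and $s(g)=\omega(g)-y^*(g)$. Consider the following walk on the items with $\omega(g)>0$. At $g$, it selects each atom $(e,g)$ with probability $y(e,g)/\omega(g)$, and it stops with the remaining probability. After selecting an atom of agent $j$, it moves to an item drawn from $\mu_{e_j^*}$.

Let $P$ be the transition matrix. The entries of $y$ for each agent sum to $1$, so $(\omega P)(g)=y^*(g)$. Thus $\omega=s+\omega P$, which gives $\sum_{k\ge0}sP^k\le\omega$. For a segment $S$ with $x^*_S=1$, let $s_S$ be the restriction of $s$ to $S$, and let $\nu_S=\sum_{k\ge0}s_SP^k$. These segments are disjoint, so $\sum_S\nu_S\le\omega$.

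Set $r_S(e,g)=\nu_S(g)y(e,g)/\omega(g)$, reading $0/0$ as $0$. Let $\varphi_S(e_j^*)$ be the sum of $r_S$ over the atoms of agent $j$, and let $\varphi_S$ vanish on all other bids. Then $\sum_Sr_S\le y$ and $\sum_S\varphi_S\le x^*$. In particular, $\varphi_S[g]\le1$. The entries of $y_S$ for each agent sum to $1$. From $\nu_S=s_S+\nu_SP$ we obtain
\[
y_S(g)-y(g)=\nu_S(g)\Bigl(1-\frac{y(g)}{\omega(g)}\Bigr)-s_S(g).
\]
This is nonnegative outside $S$. It also gives $\sum_Sd_S(g)\le\omega(g)-y(g)\le1-y(g)$, and hence $y_S(g)\le1$. Finally, $y_S(g)\le\omega(g)-s(g)=y^*(g)$ for $g\in S$, so $y_S(S)\le y^*(S)=1/c_S$.
\end{proof}

Our rounding needs a vector $x$ that has a plan relative to its own assignment $x\mu$. This condition is not linear in $x$, but the ellipsoid method can still find such a vector.

\begin{lemma}\label{lem:solve}
One can compute in polynomial time a feasible $x$ with $\val(x\mu)\ge\OPT-\Gamma$, together with an evacuation plan for $(x,x\mu)$.
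\end{lemma}
\begin{proof}
For a $0$--$1$ assignment $y$, let $Q_y$ be the set of feasible $x$ for which $(x,y)$ has a plan. Multiply (P1) and (P2) by $x_S$. Take as variables $x$, the vectors $x_Sr_S$ and $x_S\varphi_S$, and upper bounds on $x_Sd_S$. This expresses $Q_y$ as the projection of a linear system of polynomial size. Linear programming therefore finds either a plan for $(x,y)$ or an inequality that separates $x$ from $Q_y$. If we use a basic Farkas certificate, the size of this inequality is polynomial and independent of $x$.

For an integer $T$, let $Q(T)$ be the set of vectors that lie in every $Q_y$ and satisfy $\val(x\mu)/\ln2\ge T$. The last inequality has rational coefficients. Given a point $x$, we test this inequality and feasibility. We then write $x\mu$ as a convex combination of polynomially many $0$--$1$ assignments $y^k$ and test whether $x\in Q_{y^k}$ for each $k$. A failed test separates $x$ from $Q(T)$. Suppose that all tests succeed. For fixed $x$, conditions (P1)--(P3) are jointly convex in $(y,r,\varphi)$. The convex combination of the plans is thus a plan for $(x,x\mu)$, and we stop.

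Run the ellipsoid method for the nonemptiness of $Q(T)$~\cite[Theorem~6.4.1]{GLS88} with this procedure. Until the procedure stops, its answers are those of an exact separation oracle. So in polynomial time we either obtain a vector with a plan or learn that $Q(T)$ is empty. We try all integers $T$ between $\min_e\log_2\tau_e$ and $\max_e\log_2\tau_e$ and keep the best vector. By Lemma~\ref{lem:valid}, $Q(T)$ contains $x^*$ for $T=\lfloor\val(x^*\mu)/\ln2\rfloor$. The claim follows from~\eqref{eq:xstar}.
\end{proof}

\subsection{Approximation for N-max}
Fix the vector $x$ and the plan from Lemma~\ref{lem:solve}, and let $y=x\mu$. Each agent will draw at most one segment. We move most of the mass of $y$ out of the drawn segments and apply Lemma~\ref{lem:match} to the result. An agent may then take her segment if nobody has been placed in it.

\paragraph{Drawing segments.}
Let $q_i$ be the sum of $x_e$ over the long bids of agent $i$. Independently of the other agents, she draws her long bid $e$ with probability $x_e/\max\{q_i,1/L_i\}$ and draws nothing with the remaining probability. Call the drawn bid $e_i'$, and let $S_i$ be a uniformly random segment of it. If she draws nothing, then $S_i=\emptyset$ and all vectors indexed by $S_i$ are zero. Every segment $S$ of agent $i$ satisfies
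\begin{equation}\label{eq:draw}
\Pr[S_i=S]\le(L_i/c_i)\,x_S\le\sigma x_S.
\end{equation}

\paragraph{Combining the evacuations.}
View $(r_S,\varphi_S)$ as a flow on a multigraph with vertex set $N\cup M$. Each atom $(e,g)$ gives a \emph{removal arc} from $g$ to $i(e)$ that carries $r_S(e,g)$. It also gives an \emph{addition arc} from $i(e)$ to $g$ that carries $\varphi_S(e)\mu_e(g)$. Flow is conserved at agents, and the net inflow at $g$ is $y_S(g)-y(g)$. Decompose the flow into polynomially many cycles and simple source-to-sink paths, and discard the cycles. By (P2), every path starts in $S$. The paths that end at $g$ carry $d_S(g)$ in total.

To \emph{apply} a path means to decrease the atoms of its removal arcs and increase the atoms of its addition arcs by its flow value. This preserves the sum for each agent and changes the item masses only at the two ends of the path.

Paths compete for two kinds of \emph{resources}. An atom $(e,g)$ has capacity $y(e,g)$ and is used by the paths through its removal arc. An item $g$ has capacity $1-y(g)$ and is used by the paths that end at $g$. The usage by the paths of $S$ is at most the vector $u_S=(r_S,d_S)$. For a resource $\xi$, let $\theta_S(\xi)$ be $u_S(\xi)$ divided by the capacity of $\xi$, reading $0/0$ as $0$. By (P1), $\theta_S(\xi)\le1$. Put
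\[
b_S(\xi)=\theta_S(\xi)+\one[\xi\text{ is an item of }S].
\]
From~\eqref{eq:total}, (P3), and the feasibility of $x$, we have
\begin{equation}\label{eq:ub}
\sum_Sx_S\|u_S\|\le2n\qquad\text{and}\qquad\sum_Sx_Sb_S(\xi)\le2\quad\text{for every }\xi.
\end{equation}
For every agent $i$, multiply the flow on each path $\pi$ of $S_i$ by
\begin{equation}\label{eq:scale}
\max\Bigl\{0,\ 1-\sum_{\xi\text{ used by }\pi}\ \sum_{j<i}b_{S_j}(\xi)\Bigr\}.
\end{equation}
Thus a path gives way to agents with higher entitlements. Let $z$ be the result of applying all the scaled paths to $y$. Algorithm~\ref{alg:main} states the whole procedure.

\begin{algorithm}[htb]
\caption{N-max Approximation}\label{alg:main}
Compute $x$ and an evacuation plan by Lemma~\ref{lem:solve}\;
Draw $S_1,\dots,S_n$ and compute $z$\;
Choose $U\in[0,1)$ uniformly, and cut on both sides of each item $g$ such that $J_z(g)$ meets $U+\mathbb Z$\;
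Cut at both ends of every nonempty $S_i$\;
Sample $(e_i,g_i)$ and $B_i$ for all $i$ by Lemma~\ref{lem:match}, with $a=x+\sum_j\varphi_{S_j}$\;
\ForEach{$i\in N$}{
Say that $i$ \emph{fails} if $S_i$ contains some $g_j$, or if $S_i$ meets some $S_j$ with $j<i$\;
Let $A_i$ be $B_i$ if $i$ fails, and the better of $B_i$ and $S_i$ for agent $i$ otherwise\;
}
\Return $(A_1,\dots,A_n)$\;
\end{algorithm}

The third step has only polynomially many outcomes, so the algorithm runs in polynomial time. The next lemma shows that Lemma~\ref{lem:match} is applicable.

\begin{lemma}\label{lem:z}
The vector $z$ is an assignment. It satisfies
\begin{align}
y-\sum_ir_{S_i}\ \le\ z\ &\le\ y+\sum_i\varphi_{S_i}\mu,\label{eq:z1}\\
y(g)-|\{i:g\in S_i\}|\ \le\ z(g)\ &\le\ y(g)+\sum_id_{S_i}(g)&&\text{for all }g\in M,\label{eq:z2}\\
z(S_i)\ &\le\ \frac1{c_i}+\sum_{j<i}\bigl(\langle u_{S_i},b_{S_j}\rangle+\langle u_{S_j},b_{S_i}\rangle\bigr)&&\text{for all }i\in N.\label{eq:z3}
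\end{align}
\end{lemma}
\begin{proof}
Fix a resource $\xi$ and let $\Theta_i=\sum_{j\le i}\theta_{S_j}(\xi)$. The fraction of its capacity used by the scaled paths of $S_i$ is at most
\[
\theta_{S_i}(\xi)\max\{0,1-\Theta_{i-1}\}\le\min\{1,\Theta_i\}-\min\{1,\Theta_{i-1}\}.
\]
Summing over $i$ shows that no capacity is exceeded. Hence $z\ge0$ and $z(g)\le1$, so $z$ is an assignment. The bounds~\eqref{eq:z1} and~\eqref{eq:z2} hold because the factors~\eqref{eq:scale} lie in $[0,1]$. For the left side of~\eqref{eq:z2}, note that the paths of $S_i$ that start at $g$ carry at most $y(g)\le1$, and that there are none unless $g\in S_i$.

For~\eqref{eq:z3}, suppose first that only the paths of $S_i$ are applied, without scaling. By (P2), this leaves mass at most $1/c_i$ in $S_i$. Scaling reduces their total flow by at most $\sum_{j<i}\langle u_{S_i},b_{S_j}\rangle$, so it raises this mass by at most the same amount. A path of another segment $S_j$ adds mass to $S_i$ only if it ends in $S_i$. If $j>i$, such a path is scaled to zero. If $j<i$, such paths carry at most $\sum_{g\in S_i}d_{S_j}(g)\le\langle u_{S_j},b_{S_i}\rangle$.
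\end{proof}

The output consists of disjoint blocks. Indeed, the segments of the agents who do not fail are pairwise disjoint. Each part $B_j$ is either contained in such a segment or disjoint from it, and containment is impossible because $g_j\in B_j$.

We record one consequence of (P3) and~\eqref{eq:draw}:
\begin{equation}\label{eq:small}
\Ex\sum_ir_{S_i}\le\sigma y,\qquad\Ex\sum_i\varphi_{S_i}\le\sigma x.
\end{equation}
The following three lemmas bound the costs of the failures, the evacuations, and the cuts. The first of them is where the square root in $c_i$ is needed.

\begin{lemma}\label{lem:fail}
$\sum_ih_i\Pr[i\text{ fails}]\le4$.
\end{lemma}
\begin{proof}
If two segments meet, then one of them contains the leftmost item of the other. By independence and~\eqref{eq:draw}, the expected number of $j\ne i$ such that $S_j$ contains the leftmost item of $S_i$ is at most $\sigma$. An overlap makes only the later agent fail, and she has the smaller $h$. So overlaps contribute at most $\sigma\sum_ih_i=1$.

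Given the segments, $S_i$ contains some $g_j$ with probability at most $z(S_i)$. By~\eqref{eq:z3},
\[
\sum_ih_iz(S_i)\le\sum_i\frac{h_i}{c_i}+\sum_{i\ne j}\min\{h_i,h_j\}\langle u_{S_i},b_{S_j}\rangle,
\]
where the last sum is over ordered pairs. The first sum on the right is at most $1$. By~\eqref{eq:param},
\[
\min\{h_i,h_j\}\frac{L_i}{c_i}\frac{L_j}{c_j}\le\Bigl(\sqrt{h_i}\,\frac{L_i}{c_i}\Bigr)\Bigl(\sqrt{h_j}\,\frac{L_j}{c_j}\Bigr)\le\frac1{2n}.
\]
By independence, \eqref{eq:draw}, and~\eqref{eq:ub}, the expectation of the second sum is therefore at most
\[
\frac1{2n}\Bigl\langle\sum_Sx_Su_S,\ \sum_Sx_Sb_S\Bigr\rangle\le2.\qedhere
\]
\end{proof}

A single evacuation can destroy a large amount of value. On average this cannot happen, because moving in the opposite direction would then produce an impossibly good assignment.

\begin{lemma}\label{lem:value}
$\Ex\,\val(z)\ge\OPT-\Gamma-8$.
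\end{lemma}
\begin{proof}
Let $\bar z=\Ex z$ and $z'=y+\Lambda(y-\bar z)$. By~\eqref{eq:z1} and~\eqref{eq:small}, $(1-\sigma)y\le\bar z\le(1+\sigma)y$. Since $\Lambda\sigma=1/2$, we get $0\le z'\le\frac32y$. The entries of $z'$ for each agent sum to $1$.

Let $\ell(g)$ be the part of the load $x[g]$ that comes from long bids. A long bid has $\mu_e(g)\le1/2$, so $y(g)\le1-\ell(g)/2$. By~\eqref{eq:z2} and~\eqref{eq:draw}, $y(g)-\bar z(g)\le\sigma\ell(g)$. Hence $z'(g)\le1$, and $z'$ is an assignment. Lemma~\ref{lem:basic} with $\gamma=3/2$ gives
\[
\val(y)+\Lambda\bigl(\val(y)-\val(\bar z)\bigr)=\val(z')\le\OPT+D+\ln\tfrac92.
\]
As $\val(y)\ge\OPT-\Gamma$, we conclude from~\eqref{eq:Gamma} that $\val(y)-\val(\bar z)\le(\Gamma+D+\ln\frac92)/\Lambda\le8$.
\end{proof}

\begin{lemma}\label{lem:cuts}
The numbers $R_i=1/\mu_{e_i}(B_i)$ satisfy $\Ex\sum_iR_i\le14n$.
\end{lemma}
\begin{proof}
We bound the terms in Lemma~\ref{lem:match}. By~\eqref{eq:small}, $\Ex\|a\|\le\frac32n$. For every $i$ and $g$, independence and (P1) give $\Ex\bigl[a[g]\bigm|S_i\bigr]\le1+1+\sigma\le\frac52$. Thus the cuts at the ends of the segments have expected total load at most $5n$.

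Given the segments, $J_z(g)$ meets $U+\mathbb Z$ with probability $z(g)$. By~\eqref{eq:z2}, \eqref{eq:draw}, and~\eqref{eq:total}, the remaining cuts have expected total load at most
\[
2\,\Ex\sum_gz(g)\,a[g]\le2\cdot\frac52\Bigl(n+\Ex\sum_i\|d_{S_i}\|\Bigr)\le5(1+\sigma)n\le\frac{15}2n.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For monotone subadditive valuations, there is a randomized polynomial-time algorithm that returns an $O((1+D)^{5/2}\ee^{D/2})$-approximation for N-max with probability at least $1-\ee^{-n}$.
\end{theorem}
\begin{proof}
We first bound the value of $B_i$. If $e_i$ is short, then $v_i(B_i)\ge\tau_{e_i}$. If $e_i$ is long, we use $v_i(B_i)\ge\tau_{e_i}/R_i$ together with
\[
\ln R_i\le\ln(14t_i)-1+\frac{R_i}{14t_i}\le L_i+1+\frac{R_i}{14t_i}.
\]

The segment $S_i$ has to recover the loss $L_i$, although it comes from a separately drawn bid whose value may be very different. For long bids $e,e'$ of agent $i$, let $G(e,e')$ be the point of $[0,2L_i]$ nearest to $L_i+\ln\tau_{e'}-\ln\tau_e$. Then
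\begin{equation}\label{eq:sym}
G(e,e')+G(e',e)=2L_i.
\end{equation}
Let $G_i=G(e_i,e_i')$ if $e_i$ is long and $e_i'$ was drawn, and let $G_i=0$ otherwise. We claim that
\begin{equation}\label{eq:agent}
\ln v_i(A_i)\ge\ln\tau_{e_i}-L_i\one[e_i\text{ is long}]+G_i-2L_i\one[i\text{ fails}]-1-\frac{R_i}{14t_i}.
\end{equation}
If $i$ fails or $G_i=0$, this follows from the bound on $v_i(B_i)$. Otherwise, $\ln v_i(A_i)\ge\ln\tau_{e_i'}\ge\ln\tau_{e_i}-L_i+G_i$.

By~\eqref{eq:z1} and~\eqref{eq:small}, $\Pr[e_i\text{ is long}]\le q_i+\sigma$. Given the segments, a bid $e$ of agent $i$ equals $e_i$ with probability at least $x_e-\sum_j\sum_gr_{S_j}(e,g)$. By~\eqref{eq:small}, the subtracted terms, summed over her bids, have expectation at most $\sigma$. Summing over her long bids and using~\eqref{eq:sym}, we obtain
\[
\Ex G_i\ge\sum_{e,e'}\frac{x_ex_{e'}G(e,e')}{\max\{q_i,1/L_i\}}-2L_i\sigma
=\frac{q_i^2L_i}{\max\{q_i,1/L_i\}}-2L_i\sigma\ge q_iL_i-1-2L_i\sigma.
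\]

Multiply~\eqref{eq:agent} by $w_i$, sum over $i$, and take expectations. The terms $w_iq_iL_i$ cancel. By Lemmas~\ref{lem:fail}--\ref{lem:cuts} and $w_i/t_i\le1/n$,
\[
\Ex\ln\NW(\bA)\ge\Ex\,\val(z)-1-3\Lambda\sigma-4-1-1\ge\OPT-\Gamma-17.
\]
The random variable $\OPT-\ln\NW(\bA)$ is nonnegative. By Markov's inequality, it is at most $\Gamma+18$ with probability at least $1/(\Gamma+18)$. We run the algorithm $\lceil n(\Gamma+18)\rceil$ times and keep the best allocation. By~\eqref{eq:Gamma}, its ratio is $O(\ee^\Gamma)=O(\Lambda^{5/2}\ee^{D/2})$ with the stated probability.
\end{proof}

\subsection{NP-hardness of N-max}\label{sec:hard}
Let $w=(w_1,\dots,w_r)$ be an entitlement vector. Its \emph{$k$-th replica} has $k$ agents of each type $t\in\{1,\dots,r\}$, each with entitlement $w_t/k$. Replication does not change $D$.

We reduce from Label Cover in the following form~\cite{ALMSS98,Raz98,Fei98}. An instance is a bipartite graph with $k$ edges, a set of labels, and a nonempty set of allowed label pairs for each edge. For every $\varepsilon>0$ there is an integer $\Delta$ such that, even with degrees at most $\Delta$ and at most $\Delta$ labels, it is NP-hard to distinguish between two cases:
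\begin{itemize}
\item some labeling of the vertices satisfies all edges;
\item every labeling satisfies at most $\varepsilon k$ edges.
\end{itemize}
An \emph{option} is an edge together with one of its allowed pairs. Options of different edges \emph{conflict} if they give different labels to a common vertex. There are at most $\Delta^2k$ options and at most $\Delta^5k$ conflicting pairs.

For an integer $c\ge2$, we build a gadget $H(c)$ with binary additive valuations.
\begin{itemize}
\item Each edge has a \emph{main agent}, and each of its options has a block called a \emph{strip}. A strip contains $c$ items valued by this main agent, with $c-1$ \emph{gaps} between them.
\item Each strip is followed by one item, which is the only item valued by a new \emph{divider agent}.
\item For each conflicting pair of options, and each choice of one gap from each of the two strips, there is a \emph{guard agent}. She values exactly two new items, one in each chosen gap.
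\end{itemize}
The number of dividers and guards is at most $\Delta^2k+\Delta^5(c-1)^2k\le\Delta^5c^2k$.

Suppose that some labeling satisfies all edges. Give each main agent the strip of the option that agrees with the labeling. No two of these options conflict, so each guard has an item outside the allocated strips. Thus all main agents can obtain utility $c$ while all other agents obtain utility at least $1$.

Suppose instead that every labeling satisfies at most $\varepsilon k$ edges, and consider an allocation in which all utilities are positive. Each divider holds her item, so a main agent derives value from only one strip, and her utility is at most $c$. If it exceeds $1$, then she holds an entire gap of that strip. Two such main agents cannot use conflicting options, because the guard of the two gaps would get utility zero. Their options therefore extend to a labeling that satisfies their edges. Hence at most $\varepsilon k$ main agents have utility above $1$.

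We now assemble an instance whose entitlements are the $k$-th replica of $w$. Let
\[
\kappa_t=\max\Bigl\{1,\ \Bigl\lfloor\sqrt{rw_t/(2\Delta^5)}\Bigr\rfloor\Bigr\},\qquad W=\prod_{t=1}^r\kappa_t^{w_t}.
\]
Since $\kappa_t\ge\frac12\sqrt{rw_t/(2\Delta^5)}$, we have $W\ge\ee^{D/2}/\sqrt{8\Delta^5}$. For each type $t$ with $\kappa_t\ge2$, append a copy of $H(\kappa_t)$ whose main agents are the $k$ agents of type $t$. Such a type has $rw_t\ge8$, so there are at most $r/8$ of them. These gadgets need at most $\sum_trw_tk/2=rk/2$ dividers and guards, and the remaining types can supply them. Each agent who is still unused values a single new item at the end of the path.

In the first case of Label Cover, the optimal Nash welfare is at least $W$. In the second case it is at most $2W^\varepsilon$, since every agent other than a main agent has utility at most $2$. For $\varepsilon<1/2$, the ratio $W^{1-\varepsilon}/2$ of these bounds exceeds $\ee^{(1/2-\varepsilon)D}/(6\Delta^{5/2})$. The reduction takes time polynomial in $k$ and the encoding length of $w$. This proves the following theorem.

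\begin{theorem}\label{thm:hard}
For every $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. Let $w$ be any entitlement vector such that $\rho=\ee^{(1/2-\varepsilon)D(w)}/C\ge1$. Then it is NP-hard to find a $\rho$-approximation for N-max on instances whose entitlements form a replica of $w$. This holds even if the valuations are binary additive and each item is valued by exactly one agent.
\end{theorem}

\begin{corollary}\label{cor:n}
For monotone subadditive valuations and arbitrary entitlements, N-max has a randomized polynomial-time $O(\sqrt n\log^{5/2}n)$-approximation algorithm. For every $\delta\in(0,1/2)$, finding an $n^{1/2-\delta}$-approximation is NP-hard, even with binary additive valuations and two distinct entitlements.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and $D\le\ln n$. For the second, take a small rational $\varepsilon$ and run the reduction with $r=k^{\lceil1/\varepsilon\rceil}$, $w_1=1-\varepsilon$, and $w_2=\dots=w_r$. Then $n=rk\le r^{1+\varepsilon}$ and $D\ge(1-\varepsilon)\ln r-\ln2$. So the gap is $n^{1/2-O(\varepsilon)}$ for large $k$.
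\end{proof}

\begin{corollary}\label{cor:cake}
The approximation ratios and hardness ratios of Theorem~\ref{thm:main}, Theorem~\ref{thm:hard}, and Corollary~\ref{cor:n} also hold for cakes with piecewise-constant densities.
\end{corollary}
\begin{proof}
For the algorithm, use the discretization of Section~\ref{sec:cake}. For the hardness, replace each item by an interval with constant densities. A main agent still cannot cross the interval of a divider. If her utility exceeds $1$, then she meets two of her own intervals and so holds an entire gap. The rest of the proof is unchanged.
\end{proof}

\section{Concluding remarks}
We have determined the exponent with which unequal entitlements affect the approximability of Nash welfare on a path. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio of a randomized polynomial-time algorithm is $\ee^{(1/2\pm o(1))D}$ as $D$ grows. The answer is the same for binary additive and for monotone subadditive valuations, and it is the same for items and for piecewise-constant cakes.

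Several questions remain open. We did not optimize the constant in Theorem~\ref{thm:main}, and Theorem~\ref{thm:three} gives the better guarantee when $D$ is small. We do not know whether the factor $(1+D)^{5/2}$ or the use of randomness can be removed. For equal entitlements, the optimal constants are also unknown. In particular, we do not know whether a ratio below $2$ is attainable for cakes when the number of agents is unbounded.

\end{document}
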